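# A DIRECT PROOF OF THE CODERIVATIVE CONDITIONS FOR LIPSCHITZIAN STABILITY OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Mordukhovich's stability theorem for finite-dimensional generalized equations $0\in f(p,z)+Q(z)$. Here $Q$ has closed graph, and $f$ is continuous, is Lipschitzian in $p$, and has a strong approximation in $z$. Under a coderivative condition, the pseudo-Lipschitzian property of the solution map is obtained by minimizing one continuous function over a ball. The proof uses no coderivative criterion, calculus rule, fixed point theorem, or Ekeland principle. We also prove directly the converse for amply parameterized equations that are strictly differentiable in $z$, and local uniqueness under monotonicity.

*Mathematics Subject Classification.* Primary 49J53, 49J52; Secondary 49J40, 90C31.

*Key words and phrases.* Generalized equations, pseudo-Lipschitzian property, coderivatives, strong approximation, metric projection.

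## 1. INTRODUCTION

Our subject is the *generalized equation*

$$(1.1)\qquad 0\in f(p,z)+Q(z)$$

with unknown $z\in\mathbb R^n$ and parameter $p\in\mathbb R^k$, together with its *solution map*

$$(1.2)\qquad \Sigma(p):=\{z\in\mathbb R^n:\ 0\in f(p,z)+Q(z)\}.$$

Throughout, $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph, $f:\mathbb R^k\times\mathbb R^n\to\mathbb R^m$ is continuous around a reference point $(\bar p,\bar z)$, and

$$\bar q:=-f(\bar p,\bar z)\in Q(\bar z).$$

This model, due to Robinson [16], becomes a variational inequality when $Q$ is the normal-cone operator of a closed convex set.

Mordukhovich [13] found pointwise conditions under which $\Sigma$ is *pseudo-Lipschitzian* in the sense of Aubin [1]. We take as the main result of that paper its Theorem 6.1, which allows $f$ to be nonsmooth, together with the converses for smooth equations in its Theorems 4.1 and 5.8.

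The proof in [13] depends on three substantial theorems established elsewhere. The perturbation theorem of Dontchev and Hager [2], which rests on a contraction principle, replaces (1.1) by an approximate equation. The coderivative criterion [12] is applied to that equation. A sum rule then expresses the criterion through the original data. Later accounts also proceed by way of the criterion, combined with coderivative calculus or with a theorem of Lyusternik–Graves type; see [4, 14, 18]. Another route, available in infinite dimensions, uses the theory of error bounds and subdifferential calculus [8, 15].

We use none of these results. Instead, we minimize the function

$$z\ \longmapsto\ \operatorname{dist}\big((z,-f(p,z)),\operatorname{gph}Q\big)+\varepsilon\|z-z'\|$$

over a ball. If the minimizer does not solve (1.1), its displacement from a nearest point of $\operatorname{gph}Q$ is a normal to that graph *by definition*. Expanding a Euclidean norm gives an opposite approximate normal to the graph of the approximation of $f$. The error of approximation costs only one more $\varepsilon$ in the same inequality. The two normals violate the coderivative condition in the limit. Thus one inequality does the work of all three theorems, and the criterion itself comes out as a special case.

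The ingredients have a history. Penalizing a residual by $\varepsilon\|z-z'\|$ goes back to Ioffe [7], who used Ekeland's principle. Producing normals from Euclidean distances is the idea of Mordukhovich's metric approximations [11], and the distance to a graph was used by Thibault [19]. The closest argument known to us is that of Drusvyatskiy, Ioffe, and Lewis [5, §§4–6]. They derive an error bound for two fixed transversal sets from the distance between their points, and they observe that compactness can replace Ekeland's principle. Their proof passes through subdifferential calculus, the relation between slopes and subgradients, and a general error bound theorem. Our contribution is an arrangement that removes these steps and handles the parameter at the same time. We claim novelty only for this arrangement of the proof.

Sections 2 and 3 contain the definitions and three elementary known facts, with proofs. Section 4 proves the main theorem. Since the nonsmooth case is no harder than the linear one, we treat it first. Section 5 deals with smooth and linear equations and with necessity, and §6 with monotone equations. All the numbered theorems of [13] are recovered, and no cited result is used in any proof.

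All norms, including those on products, are Euclidean. The closed unit ball is $B$, and $A^*$ is the transpose of $A$.

## 2. NORMALS AND CODERIVATIVES

Let $\Omega$ be a subset of a Euclidean space that is closed around $\bar x\in\Omega$. Write $P(a,\Omega)$ for the set of points of $\Omega$ nearest to $a$; it is nonempty for $a$ near $\bar x$. As in [13], the *normal cone* is

$$(2.1)\qquad N(\bar x|\Omega):=\Big\{\lim_{j\to\infty}\lambda_j(a_j-w_j):\ a_j\to\bar x,\ w_j\in P(a_j,\Omega),\ \lambda_j\ge0\Big\}.$$

The *coderivative* of a multifunction $\Phi$ whose graph is closed around $(\bar x,\bar y)\in\operatorname{gph}\Phi$ is

$$(2.2)\qquad D^*\Phi(\bar x,\bar y)(y^*):=\{x^*:\ (x^*,-y^*)\in N((\bar x,\bar y)|\operatorname{gph}\Phi)\}.$$

We omit $\bar y$ for single-valued maps. The normal cone to a subspace is its orthogonal complement, so a linear map $A$ has $D^*A(\bar x)(y^*)=\{A^*y^*\}$.

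Call $v$ an *$\varepsilon$-normal* to $\Omega$ at $x\in\Omega$ if

$$\langle v,x'-x\rangle\le\varepsilon\|x'-x\|\quad\text{for all }x'\in\Omega\text{ sufficiently close to }x.$$

The following fact and its proof are due to Kruger and Mordukhovich [10]; see [14, Theorem 1.6].

**Proposition 2.1.** *One has $v\in N(\bar x|\Omega)$ if and only if, for every $\varepsilon>0$, the vector $v$ is an $\varepsilon$-normal to $\Omega$ at some point $x$ with $\|x-\bar x\|\le\varepsilon$.*

*Proof.* If $w\in P(a,\Omega)$, then expanding $\|a-w\|^2\le\|a-x'\|^2$ gives

$$(2.3)\qquad 2\langle a-w,x'-w\rangle\le\|x'-w\|^2\quad\text{for all }x'\in\Omega.$$

Let $v=\lim v_j$ with $v_j=\lambda_j(a_j-w_j)$ as in (2.1). Then $w_j\to\bar x$. By (2.3), $v$ is an $\varepsilon$-normal at $w_j$ as soon as $\|v-v_j\|<\varepsilon$.

Conversely, take a small $\varepsilon$ and the corresponding $x$. For small $t>0$, put $a:=x+tv$, choose $w\in P(a,\Omega)$, and set $d:=w-x$. With $x'=x$, inequality (2.3) reads $\|d\|^2\le2t\langle v,d\rangle$. Hence $d\to0$ as $t\downarrow0$, and so $\|d\|^2\le2t\varepsilon\|d\|$ for small $t$. For such $t$, the vector $(a-w)/t=v-d/t$ is within $2\varepsilon$ of $v$, and we may also require $\|a-\bar x\|\le2\varepsilon$. Letting $\varepsilon\downarrow0$ gives $v\in N(\bar x|\Omega)$. $\square$

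## 3. LIPSCHITZIAN PROPERTIES OF MULTIFUNCTIONS

A multifunction $\Phi$ is *pseudo-Lipschitzian* around $(\bar x,\bar y)\in\operatorname{gph}\Phi$ if there are $l\ge0$ and open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$(3.1)\qquad \Phi(x')\cap V\subset\Phi(x)+l\|x-x'\|B\quad\text{for all }x,x'\in U.$$

Our first observation is the easy half of the criterion in [12].

**Proposition 3.1.** *If $\Phi$ is pseudo-Lipschitzian and its graph is closed around $(\bar x,\bar y)$, then $D^*\Phi(\bar x,\bar y)(0)=\{0\}$.*

*Proof.* Suppose that $(x^*,0)\in N((\bar x,\bar y)|\operatorname{gph}\Phi)$ with $\|x^*\|=1$. For small $\varepsilon$, Proposition 2.1 makes this vector an $\varepsilon$-normal at some $(x,y)\in\operatorname{gph}\Phi\cap(U\times V)$. For small $t>0$ there is $y_t\in\Phi(x+tx^*)$ with $\|y_t-y\|\le lt$. Testing the $\varepsilon$-normal at $(x+tx^*,y_t)$ gives $t\le\varepsilon(1+l)t$, which is false for small $\varepsilon$. $\square$

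Call $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ *monotone* if, for a fixed sign $s\in\{1,-1\}$, one has $s\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\operatorname{gph}\Phi$. The next argument goes back to Kenderov [9]; compare [2, Proposition 5.1]. It is needed only in §6.

**Proposition 3.2.** *Let $\Phi$ be monotone and satisfy (3.1). If $x\in U$ and $y\in\Phi(x)\cap V$, then $\Phi(x)=\{y\}$.*

*Proof.* Let $y'\in\Phi(x)$ and $d:=y'-y$. By (3.1) there are $y_t\in\Phi(x+std)$ with $y_t\to y$ as $t\downarrow0$. Monotonicity gives $\langle d,y_t-y'\rangle\ge0$, and in the limit $-\|d\|^2\ge0$. $\square$

## 4. NONSMOOTH GENERALIZED EQUATIONS

A function $g:\mathbb R^n\to\mathbb R^m$ is a *strong approximation* of $f$ in $z$ at $(\bar p,\bar z)$, in the sense of Robinson [17], if for every $\varepsilon>0$ one has

$$(4.1)\qquad \|f(p,\zeta)-f(p,z)-[g(\zeta)-g(z)]\|\le\varepsilon\|\zeta-z\|$$

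for all $p$ sufficiently close to $\bar p$ and all $z,\zeta$ sufficiently close to $\bar z$. Such a $g$ is continuous around $\bar z$.

We say that $f$ is *Lipschitzian in $p$* if, for some $l\ge0$, one has $\|f(p,z)-f(p',z)\|\le l\|p-p'\|$ for all $p,p'$ near $\bar p$ and $z$ near $\bar z$. Define

$$\rho(p,z):=\operatorname{dist}\big((z,-f(p,z)),\operatorname{gph}Q\big).$$

This function is continuous around $(\bar p,\bar z)$ and vanishes exactly when $z\in\Sigma(p)$.

**Theorem 4.1.** *Let $g$ be a strong approximation of $f$ in $z$ at $(\bar p,\bar z)$, and assume that*

$$(4.2)\qquad \big[z^*\in D^*Q(\bar z,\bar q)(y^*)\ \ \&\ \ -z^*\in D^*g(\bar z)(y^*)\big]\ \Rightarrow\ (z^*,y^*)=0.$$

*Then there is $\varepsilon>0$ such that, for all $(p,z')$ near $(\bar p,\bar z)$,*

$$(4.3)\qquad \text{some }z\in\Sigma(p)\text{ satisfies }\ \varepsilon\|z-z'\|\le\rho(p,z').$$

*If, in addition, $f$ is Lipschitzian in $p$, then $\Sigma$ is pseudo-Lipschitzian around $(\bar p,\bar z)$.*

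*Proof.* The second assertion follows from the first, because $z'\in\Sigma(p')$ implies

$$\rho(p,z')\le\|f(p,z')-f(p',z')\|\le l\|p-p'\|.$$

Suppose that the first assertion is false, and fix $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ so that $f$ is continuous and (4.1) holds for $p\in\bar p+\delta B$ and $z,\zeta\in V:=\bar z+\delta B$. There is a pair $(p,z')$ that violates (4.3) and is so close to $(\bar p,\bar z)$ that

$$\|p-\bar p\|<\delta,\qquad \|z'-\bar z\|+\rho(p,z')/\varepsilon<\delta.$$

Let $z$ minimize $\rho(p,\cdot)+\varepsilon\|\cdot-z'\|$ over $V$. Comparison with $z'$ gives $\varepsilon\|z-z'\|\le\rho(p,z')$. Hence $z$ is interior to $V$ and, since (4.3) fails, $z\notin\Sigma(p)$.

Take a point $(w,q)\in\operatorname{gph}Q$ nearest to $(z,-f(p,z))$, and put

$$r:=(z-w,\ f(p,z)+q),\qquad u_\varepsilon:=r/\|r\|,$$

noting that $\|r\|=\rho(p,z)>0$. For $\zeta\in V$, write $\Delta:=(\zeta-z,\ g(\zeta)-g(z))$. Then

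$$(4.4)\qquad
\begin{aligned}
\|r\|&\le\rho(p,\zeta)+\varepsilon\|\zeta-z\|\\
&\le\|(\zeta-w,\ f(p,\zeta)+q)\|+\varepsilon\|\zeta-z\|\\
&\le\|r+\Delta\|+2\varepsilon\|\Delta\|\\
&\le\|r\|+\langle u_\varepsilon,\Delta\rangle+\frac{\|\Delta\|^2}{2\|r\|}+2\varepsilon\|\Delta\|.
\end{aligned}$$

The four steps use, in order, the minimality of $z$, the inclusion $(w,q)\in\operatorname{gph}Q$, estimate (4.1), and the inequality $2\|r\|\,\|r+\Delta\|\le\|r\|^2+\|r+\Delta\|^2$. By (4.4), $-u_\varepsilon$ is a $3\varepsilon$-normal to $\operatorname{gph}g$ at $(z,g(z))$.

Now let $\varepsilon\downarrow0$ along a sequence for which $u_\varepsilon$ converges to a unit vector $(z^*,y^*)$. The corresponding points $(p,z)$ tend to $(\bar p,\bar z)$. The vector $-(z^*,y^*)$ is a $(3\varepsilon+\|u_\varepsilon-(z^*,y^*)\|)$-normal to $\operatorname{gph}g$ at $(z,g(z))$, so Proposition 2.1 gives $-z^*\in D^*g(\bar z)(y^*)$. On the other hand,

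$$\frac{(z,-f(p,z))-(w,q)}{\|r\|}\ \longrightarrow\ (z^*,-y^*),$$

so $z^*\in D^*Q(\bar z,\bar q)(y^*)$ by (2.1) and (2.2). This contradicts (4.2). $\square$

The next statement is Theorem 6.1 of [13]. In it, $D_z^*f(\bar p,\bar z)$ denotes the coderivative of $f(\bar p,\cdot)$ at $\bar z$.

**Corollary 4.2.** *Let $f$ be Lipschitzian in $p$ and have a strong approximation in $z$ at $(\bar p,\bar z)$. Assume that $f(\bar p,\cdot)$ is Lipschitz continuous around $\bar z$, or that $Q$ is pseudo-Lipschitzian around $(\bar z,\bar q)$. If*

$$(4.5)\qquad \big[0\in D_z^*f(\bar p,\bar z)(y^*)+D^*Q(\bar z,\bar q)(y^*)\big]\ \Rightarrow\ y^*=0,$$

*then $\Sigma$ is pseudo-Lipschitzian around $(\bar p,\bar z)$.*

*Proof.* Applying (4.1) at $p$ and at $\bar p$ shows that $g:=f(\bar p,\cdot)$ is itself a strong approximation. If $(z^*,y^*)$ satisfies the premise of (4.2) for this $g$, then $y^*=0$ by (4.5). Proposition 3.1, applied to $g$ or to $Q$, now gives $z^*=0$. So Theorem 4.1 applies. $\square$

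*Remark 4.3.* For a closed-graph multifunction $\Phi$, take $f(p,z)=-p$, $Q=\Phi^{-1}$, and $g=0$. Then $\Sigma=\Phi$, and (4.2) says that $D^*\Phi(\bar p,\bar z)(0)=\{0\}$. Thus Theorem 4.1 and Proposition 3.1 contain the coderivative criterion. For smooth constraint systems, estimates of type (4.3) are studied in [6] under the name of Robinson stability.

## 5. SMOOTH AND LINEAR GENERALIZED EQUATIONS

In this section $f$ is *strictly differentiable in $z$* at $(\bar p,\bar z)$. This means that $g(z)=Az$ is a strong approximation, where $A=\nabla_zf(\bar p,\bar z)$. For this $g$, condition (4.2) becomes

$$(5.1)\qquad \big[0\in A^*y^*+D^*Q(\bar z,\bar q)(y^*)\big]\ \Rightarrow\ y^*=0.$$

For (5.1) to be necessary, the parameter must be able to move $f$ in all directions. We express this by the following variant of the *ample parameterization* of Dontchev and Rockafellar [3].

**(A)** There is a multifunction $R:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^k$, pseudo-Lipschitzian around $((\bar z,\bar q),\bar p)$, such that $f(p,z)+q=0$ whenever $p\in R(z,q)$.

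**Theorem 5.1.** *Let $f$ be strictly differentiable in $z$ at $(\bar p,\bar z)$.*

(i) *If $f$ is Lipschitzian in $p$ and (5.1) holds, then $\Sigma$ is pseudo-Lipschitzian around $(\bar p,\bar z)$.*

(ii) *If* (A) *holds and $\Sigma$ is pseudo-Lipschitzian around $(\bar p,\bar z)$, then (5.1) holds.*

*Proof.* Assertion (i) is Theorem 4.1 with $g(z)=Az$.

To prove (ii), suppose that $v:=-(A^*y^*,y^*)\in N((\bar z,\bar q)|\operatorname{gph}Q)$ for a unit vector $y^*$. Let $l$ be a constant in (3.1) for both $R$ and $\Sigma$, and fix $\varepsilon\in(0,1)$. By Proposition 2.1, $v$ is an $\varepsilon$-normal to $\operatorname{gph}Q$ at points $(z,q)$ arbitrarily close to $(\bar z,\bar q)$. For such a point there is $p\in R(z,q)$ with $\|p-\bar p\|\le l\|(z,q)-(\bar z,\bar q)\|$, and then $z\in\Sigma(p)$. Fix $(z,q)$ so close to $(\bar z,\bar q)$ that $p,z,q$ are interior to the neighborhoods occurring in (4.1) and in (3.1) for $R$ and $\Sigma$.

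For small $t>0$, choose successively

$$p_t\in R(z,q-ty^*)\ \text{ with }\ \|p_t-p\|\le lt,\qquad z_t\in\Sigma(p_t)\ \text{ with }\ \|z_t-z\|\le l^2t.$$

Put $q_t:=-f(p_t,z_t)\in Q(z_t)$. Since $f(p_t,z)=ty^*-q$, estimate (4.1) gives

$$\|A(z_t-z)+(q_t-q)+ty^*\|\le\varepsilon l^2t.$$

In particular, $\|(z_t-z,q_t-q)\|\le Ct$ with $C:=1+(2+\|A\|)l^2$. Therefore, for small $t$,

$$(1-\varepsilon l^2)t\le\langle v,(z_t-z,q_t-q)\rangle\le\varepsilon Ct.$$

As $l$ and $C$ do not depend on $\varepsilon$, this is impossible for small $\varepsilon$. $\square$

**Corollary 5.2.** *Condition (5.1) is necessary for $\Sigma$ to be pseudo-Lipschitzian around $(\bar p,\bar z)$ in each of the following cases:*

(a) *$f$ is strictly differentiable in $(p,z)$ at $(\bar p,\bar z)$, and $\nabla_pf(\bar p,\bar z)$ has rank $m$;*

(b) *$f(p,z)=b(z)+h(p)$, where $b$ is strictly differentiable at $\bar z$, and $0\in D^*h(\bar p)(y^*)$ only for $y^*=0$;*

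(c) *$f(p,z)=b(z)+h(p)$, where $b$ is strictly differentiable at $\bar z$, and $h^{-1}$ has a Lipschitz continuous selection $\gamma$ around $h(\bar p)$ with $\gamma(h(\bar p))=\bar p$.*

*It is also sufficient in case* (a), *and in cases* (b) *and* (c) *when $h$ is Lipschitz continuous around $\bar p$.*

*Proof.* Sufficiency follows from Theorem 5.1(i). For necessity we verify (A). In case (c), take $R(z,q):=\{\gamma(-b(z)-q)\}$ near $(\bar z,\bar q)$.

In cases (a) and (b), let $R$ be the solution map of $0\in f(p,z)+q+\{0\}$, with unknown $p$ and parameter $(z,q)$. The function $f(p,z)+q$ is Lipschitzian in this parameter. It has the strong approximation $p\mapsto\nabla_pf(\bar p,\bar z)p$ in case (a), and $h$ in case (b). For this equation, (4.2) is exactly the stated condition on $\nabla_pf$ or $D^*h$. Hence $R$ is pseudo-Lipschitzian by Theorem 4.1. $\square$

**Corollary 5.3.** *Let $0\in Q(0)$. The solution map of the linear generalized equation $0\in Az+p+Q(z)$ is pseudo-Lipschitzian around $(0,0)$ if and only if $y^*=0$ is the only solution of $0\in A^*y^*+D^*Q(0,0)(y^*)$.*

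*Proof.* Apply Corollary 5.2(a). $\square$

*Remark 5.4.* Corollary 5.3 is [13, Theorem 4.1], and Theorem 5.1(i) is [13, Theorem 5.1]. In [13, Theorem 5.8], hypotheses (H1) and (H2) fall under case (a) of Corollary 5.2, and (H3) under case (c). Hypothesis (H4) falls under case (b), applied at each $p$ with $h(p)=h(\bar p)$. Theorems 4.11 and 5.17 of [13] are the specializations to $b(z)=Az$ and to $Q\equiv\{0\}$, respectively.

We have not needed the regularity of $Q$ assumed in (H2) or the local boundedness of $h^{-1}$ assumed in (H4). That the former can be dropped is known; see [14, §4.4].

## 6. MONOTONE GENERALIZED EQUATIONS

Let $m=n$. We call $\Sigma$ *locally single-valued and Lipschitz continuous* around $(\bar p,\bar z)$ if, for some neighborhood $V$ of $\bar z$, the map $p\mapsto\Sigma(p)\cap V$ is a Lipschitz continuous function near $\bar p$. The reduction to an approximate equation used below follows [2, 13, 17].

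**Theorem 6.1.** *Let $f$ be Lipschitzian in $p$, and let $g$ and $g_0$ be strong approximations of $f$ in $z$ at $(\bar p,\bar z)$, possibly equal. Assume that (4.2) holds for $g$ and that $g_0+Q$ is monotone. Then $\Sigma$ is locally single-valued and Lipschitz continuous around $(\bar p,\bar z)$.*

*Proof.* Put $\bar y:=g_0(\bar z)+\bar q$. The map $\Gamma:=(g_0+Q)^{-1}$ is monotone and is the solution map of $0\in g_0(z)-y+Q(z)$. Applying (4.1) to $g$ and to $g_0$ shows that $g$ strongly approximates $g_0(z)-y$ in $z$ at $(\bar y,\bar z)$. By Theorem 4.1, $\Gamma$ is pseudo-Lipschitzian around $(\bar y,\bar z)$ with some constant $l$. Fix $\varepsilon>0$ with $l\varepsilon<1$.

Let $p$ be near $\bar p$, and let $z_1,z_2\in\Sigma(p)$ be near $\bar z$. The points $y_i:=g_0(z_i)-f(p,z_i)$ are near $\bar y$ and satisfy $z_i\in\Gamma(y_i)$. Proposition 3.2 gives $\Gamma(y_2)=\{z_2\}$. By (3.1), and by (4.1) for $g_0$,

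$$\|z_1-z_2\|\le l\|y_1-y_2\|\le l\varepsilon\|z_1-z_2\|.$$

Hence $z_1=z_2$. So there is a neighborhood $V$ of $\bar z$ such that $\Sigma(p)\cap V$ has at most one element for $p$ near $\bar p$.

By Theorem 4.1, $\Sigma$ is also pseudo-Lipschitzian, with some constant $L$. Thus $\Sigma(p)\cap V=\{z(p)\}$ for $p$ near $\bar p$, with $\|z(p)-\bar z\|\le L\|p-\bar p\|$. For $p,p'$ near $\bar p$, the set $\Sigma(p)$ has a point within $L\|p-p'\|$ of $z(p')$. That point lies in $V$, so it is $z(p)$. $\square$

*Remark 6.2.* Theorem 7.1 of [13] follows by taking $g=f(\bar p,\cdot)$ and verifying (4.2) as in Corollary 4.2, with $g_0$ the monotone approximation assumed there. Theorem 7.5 of [13] is the case $f(p,z)=b(z)+h(p)$ with $g=g_0=b$. For Theorem 7.8 of [13], take $g(z)=g_0(z)=Az$. Its necessity part follows from Corollary 5.2, since a locally single-valued and Lipschitz continuous solution map is pseudo-Lipschitzian.
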